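# Learning Smoothed Markov Networks from One Labeled Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

Collective classifiers are often trained on a few large networks, where bounds that count examples say nothing. Earlier guarantees for a single example rely on weak dependence between labels. We prove one that needs no weak dependence, no stability of inference and no margin. We assume a graph of bounded degree, finitely many bounded features perturbed by independent Gaussian noise, and labels produced by an identifiable target model. Each training label may also be corrupted, independently, with any fixed probability below $1/2$. Then one pairwise training network with $N$ nodes yields per-label error $\tilde O(l^{3/4}/N)$ on every such test network with $l$ nodes. For $m$ examples of size $l$, the error is $\tilde O(1/(m\,l^{1/4}))$, which vanishes even when $m=1$. With clean labels, the hard-margin M$^3$ network attains this rate. The bound allows the test network to carry an arbitrary known side potential, and in that class we show that the exponent $3/4$ is optimal for all learners. For purely pairwise networks we show that the optimal exponent is at least $1/2$.

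## 1 Introduction

In collective classification, a model labels all the nodes of a graph at once by maximizing a joint score. Taskar, Guestrin and Koller [22] introduced max-margin Markov (M$^3$) networks for this task. They bounded the per-label error in terms of a margin and the number $m$ of independent training networks. Their hypertext experiment, however, trains on three web sites. Neither their bound nor its refinements for independent examples [8, 17] can explain success in this regime, since these bounds do not improve as the number $l$ of labels per example grows.

London et al. [14, 13] took up the question of generalizing from one large example. They proved bounds that decrease with $l$ when the data are weakly dependent and inference is stable. Later analyses also require dependence to be limited [7, 4]. Such conditions exclude strongly coupled networks. There, most labels can move together, and a tiny change in the weights can reverse most of the prediction. It is natural to suspect that such a network is worth only one observation.

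In this paper, we show that it is worth much more, provided that the features are smoothed by Gaussian noise and the labels come from a model in the class, up to independent corruption. On graphs of bounded degree, the answer is decided by two rates.

- **Precision.** A network with $N$ labels contains many nodes that are close to a tie. Under an identifiability condition, they determine the weights to within $\tilde O(1/N)$, at any fixed coupling strength.
- **Amplification.** An error $\epsilon$ in the weights changes an expected fraction $O(l^{3/4}\epsilon)$ of the labels of a network with $l$ nodes. This holds even at a phase transition.

The direct bound on amplification is $O(l\epsilon)$, which would cancel the precision when $N=l$. The improvement to $l^{3/4}$ is what makes one example sufficient. It also lets the learned model label networks much larger than the one it was trained on, with nearly $N^{4/3}$ nodes. When known side potentials are allowed, we prove that no learner can improve either exponent.

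Two other works are close to ours. Sontag et al. [19] showed that constraints comparing the true labeling with single-label changes give a consistent estimator as the number of examples grows, if the inputs are rich enough. Our result for clean labels uses their constraints. Dagan et al. [9] estimate an Ising model from one Gibbs sample without weak dependence. For weights shared across a bounded-degree graph, their parameter error is about $l^{-1/2}$. As Section 7 shows, an error of that order can reverse most predicted labels.

## 2 Smoothed Markov networks

A *network* has a graph $(V,E)$ with $l$ nodes and maximum degree at most $q$. Each node takes one of $k\ge2$ labels. Nodes and edges are both called *factors*, and there are $L\le(1+q/2)l$ of them. Each assignment $y_c$ to a factor $c$ has a feature vector $f_c(y_c)\in\mathbb R^n$. We write $f(y)=\sum_c f_c(y_c)$.

A network may also have a known *side potential* $b(y)\in\mathbb R\cup\{-\infty\}$, not identically $-\infty$. This is an arbitrary function of the labels in a set $B\subseteq V$, such as a lexicon or a system of hard constraints. We call the network *pairwise* if $b=0$ and $B=\emptyset$. Weights $w$ predict

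$$h_w=\arg\max_y\;\big[\,b(y)+w^\top f(y)\,\big]. \tag{1}$$

Following smoothed analysis [20], we take the features to be

$$f_c(y_c)=\bar f_c(y_c)+\Pi z_c(y_c),\qquad \|\bar f_c(y_c)\|\le R. \tag{2}$$

The graph, $b$ and the means $\bar f$ are arbitrary. The vectors $z_c(y_c)$ are independent standard Gaussians, and $\Pi$ is a known nonzero orthogonal projection. Thus $\Pi=I$ perturbs every feature, while a projection of rank one perturbs just one. Noise of size $\sigma$ is covered by rescaling, which replaces $R$ by $R/\sigma$.

We call $w$ *normalized* if $\|\Pi w\|=1$. For each such $w$, the maximizer in (1) is almost surely unique. On a given test network, define

$$\mathcal L(w,w')=\frac1l\,\mathbb E\,d(h_w,h_{w'}),$$

where $d$ is Hamming distance and the expectation is over the noise in (2). The true labels are $t=h_{w^*}$, for an unknown normalized $w^*$ with $\|w^*\|\le\Lambda$. The per-label error of $w$ is therefore $\mathcal L(w,w^*)$. Training and test networks share $n,k,q,R,\Pi$ and $w^*$, and have independent noise. They need have nothing else in common.

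## 3 Learning from a single network

The learner sees the features and labels of one network. A sample of $m$ networks is the special case of a disjoint union. Each node is marked independently with probability $\eta<1/2$, and an adversary may replace the labels of the marked nodes.

A node is *free* if neither it nor any neighbor lies in $B$. Let $N\ge2$ be the number of free training nodes. For $m$ pairwise examples of size $l$, we have $N=ml$.

The training network must be able to tell weights apart. Let $\rho_i(v)$ be the maximum of $|v^\top(\bar f(y)-\bar f(y'))|$ over labelings $y,y'$ that differ only at node $i$. We assume that for some $\kappa>0$,

$$\|\Pi v\|+\frac1N\sum_{i\text{ free}}\rho_i(v)\ \ge\ \kappa\|v\|\qquad\text{for all }v\in\mathbb R^n. \tag{3}$$

If $\Pi=I$, this holds automatically, and we can take $\kappa=\Lambda=1$. As another example, take labels $\pm1$, the Ising features $y_i$ and $y_iy_j$, and a third feature that is pure noise. Then (3) holds with $\kappa=1$ on every graph without isolated nodes.

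**Clean labels.** Call $w$ *locally consistent* if

$$w^\top\big(f(t)-f(y)\big)>0\quad\text{whenever $y$ differs from $t$ at exactly one node outside }B. \tag{4}$$

Almost surely $w^*$ satisfies (4), and a solution can be found by linear programming [19]. For a pairwise network, the hard-margin program of [22] is

$$\min\ \tfrac12\|w\|^2\quad\text{s.t.}\quad w^\top\big(f(t)-f(y)\big)\ge d(t,y)\ \ \forall y. \tag{5}$$

A large multiple of $w^*$ is almost surely feasible, and the solution of (5) is locally consistent.

**Corrupted labels.** A node outside $B$ is *forced* under $w$ if one label is strictly best for it, whatever labels its neighbors take. A free node is *settled* under $w$ if all its neighbors are forced and it has a unique best response to their forced labels. That response is its *settled label*, and it equals the node's label in $h_w$.

A node is *contested* by $w$ and $w'$ if it is settled under both, with different labels. Let $\mathrm{lead}(w,w')$ be the number of contested nodes whose observed label agrees with $w$, minus the number that agree with $w'$. With $\mathcal W=\{w:\|\Pi w\|=1,\ \|w\|\le2\Lambda\}$, the *tournament estimator* is

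$$\hat w\in\arg\min_{w\in\mathcal W}\ \max_{w'\in\mathcal W}\ \mathrm{lead}(w',w). \tag{6}$$

This is an instance of estimation by pairwise tests [3].

## 4 Exploiting near-ties

Both estimators recover the weights at a rate governed by the number of labels.

**Theorem 4.1** *Assume (2) and (3). There is a constant $K=K(q,k,R,\Lambda,\kappa,\eta)$ such that, for $\epsilon=K\,(n\ln N+\ln\frac1\delta)/N$, the following hold with probability at least $1-\delta$.*

*(a) The tournament estimator satisfies $\|\hat w-w^*\|\le\epsilon$.*

*(b) If $\eta=0$ and $\epsilon<1$, every locally consistent $w$ has $\Pi w\neq0$, and $\hat w=w/\|\Pi w\|$ satisfies $\|\hat w-w^*\|\le\epsilon$.*

*Both statements remain true if the noise on the edges is omitted.*

**Proof:** See Appendix A. ∎

With constant probability, the noise forces all the neighbors of a node, which cuts the node off from the rest of the network. Weights at distance $\epsilon$ from $w^*$ mislabel about $\epsilon N$ of these nodes. Large inputs are used in the same way to prove identifiability in [21, 19]. The rate $1/N$ under corruption parallels the fast rates for classification with bounded noise [16].

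## 5 Sensitivity of collective prediction

An error $\epsilon$ in the weights can change the score of a labeling by about $l\epsilon$. When $\epsilon\approx1/l$, this could be enough to promote a competing labeling that differs almost everywhere. The next theorem shows that such an event is rare.

**Theorem 5.1** *For every network with features (2), every side potential, and all normalized $w,w'$,*

$$\mathcal L(w,w')\le 4k^2(R+1)\,L^{3/4}\,\|w-w'\|.$$

**Proof:** See Appendix B. ∎

The proof bounds the score lost by using the wrong maximizer by a second difference of the optimal score. Gaussian integration by parts controls this second difference by the standard deviation of the optimal score, which is at most $\sqrt L$. An isolation argument, as in [2], then converts lost score into wrong labels. Comparing the response of a random system with its fluctuations goes back to work on the random field Ising model [1, 6].

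In pairwise networks, most weight vectors are less sensitive still. Here $h_v$ does not depend on the scale of $v$, so we need not normalize.

**Theorem 5.2** *Consider a pairwise network with features (2), with or without noise on the edges. Let $v$ be uniform on an axis-parallel unit cube on which $\|\Pi v\|\ge1$. Then for every $\epsilon>0$,*

$$\mathbb E_v\sup_{\|v'-v\|\le\epsilon}\mathcal L(v,v')\le 6kn\sqrt{(R+k^2)L}\;\epsilon .$$

**Proof:** See Appendix B. ∎

## 6 Generalization bound

We can now state the main result.

**Theorem 6.1** *Assume (2) and (3). Let $\hat w$ be the tournament estimator or, if $\eta=0$, the normalization of any locally consistent vector. There is a constant $K=K(q,k,R,\Lambda,\kappa,\eta)$ such that, with probability at least $1-\delta$,*

$$\mathcal L(\hat w,w^*)\ \le\ K\,\frac{l^{3/4}}{N}\Big(n\ln N+\ln\frac1\delta\Big)$$

*holds for every $l$ and every test network with $l$ nodes, features (2) and any side potential. In particular, after training on $m\ge1$ pairwise networks of size $l$, the error at that size is at most*

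$$K\,\frac{n\ln(ml)+\ln(1/\delta)}{m\,l^{1/4}}. \tag{7}$$

**Proof:** If $\epsilon\ge1$ in Theorem 4.1, the bound holds for any predictor. Otherwise apply Theorem 5.1 to $\hat w$ and $w^*$, using $L\le(1+q/2)l$ and the independence of the test noise. ∎

With clean labels, (7) applies to the M$^3$ solution (5). It has no margin term, and it tends to zero for $m=1$. For fixed $n$ and $\delta$, one training network gives vanishing error on all test networks with $o\big((N/\ln N)^{4/3}\big)$ nodes.

The theorem covers data with no decay of correlations. In the network of Theorem 7.2, with $w^*=(0,1)$, at least 90% of the labels are equal with probability tending to one, and their common value is a fair coin. The bounds of [14, 13, 4] have the advantage of not assuming a target model, but they rely on concentration within the example, which fails here.

## 7 Lower bounds

We give two examples, one with a side potential and one pairwise. In both, $k=n=2$, $\Pi=I$, and the labels are clean. A learner may be randomized and may output any predictor.

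**Theorem 7.1** *Fix $q$ and $R\ge1$. There is $c>0$ such that for all large $l$ and all $N\ge1$, some test network with $l$ nodes and a side potential has the following property. For every training network with at most $N$ nodes and every learner, there is a unit vector $w^*$ for which the expected per-label test error is at least*

$$c\,\min\{1,\ l^{3/4}/N\}.$$

*At least half of the nodes of this test network are free.*

**Theorem 7.2** *For suitable constants $q$ and $R$, the same statement holds with a pairwise test network and the bound $c\min\{1,\ l^{1/2}/N\}$.*

**Proof:** See Appendix C. ∎

Take $N=ml$ in Theorem 7.1, and train on $m$ independent copies of the test network. Theorem 6.1 applies to this sample. Hence, over networks in which at least half the nodes are free, the optimal error is $1/(m\,l^{1/4})$ up to a logarithmic factor.

The network of Theorem 7.1 combines two effects. The sum of its labels fluctuates on the scale $l^{3/4}$, as in a critical mean-field magnet [11]. Its best few labelings are also far apart, as in the random energy model [10], so almost any change in the prediction is a large one. The network of Theorem 7.2 is a ferromagnet on an expander.

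## 8 Discussion

In the smoothed model, a strongly dependent network of bounded degree is a sufficient training set by itself. Its near-ties reveal the weights more precisely than prediction on a network of the same size requires.

The results have several limits. Our proof that $3/4$ is optimal uses a side potential of high order. For purely pairwise networks we show only that the worst-case exponent lies in $[1/2,3/4]$. The constant $K$ is exponential in a polynomial of $q$, $k$ and $R\Lambda$, so the bound is mainly of asymptotic interest. The dependence on $n$ excludes infinite-dimensional kernels. Finally, we make no claim that the tournament estimator or test-time inference can be computed efficiently.

## A Proof of Theorem 4.1

We first show that many nodes are contested in expectation, and then make this uniform in $w$. In this appendix, $c$ denotes positive constants that depend only on $q,k,R,\Lambda$. For a free node $i$, let $D_i(w)$ be the indicator that $i$ is contested by $w$ and $w^*$.

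### A.1 One node

**Lemma A.1** *For every $w\in\mathcal W$ and every free node $i$,*

$$\mathbb E D_i(w)\ge c\,\big(\|\Pi(w-w^*)\|+\rho_i(w-w^*)\big).$$

**Proof:** Write $\alpha=\|\Pi(w-w^*)\|\le2$ and $\rho=\rho_i(w-w^*)$. Each entry of a factor's table carries noise $g=(\Pi w^*)^\top z$ under $w^*$ and $g'=(\Pi w)^\top z$ under $w$. These are standard Gaussians with correlation $1-\alpha^2/2$, and the pairs $(g,g')$ are independent across entries.

Call an entry *tame* if $|g|\le1$ and $|g-g'|\le\alpha$. This has probability at least $1/3$. The potential of a tame entry is at most $A=2R\Lambda+3$ in absolute value under both weight vectors.

*Step 1: force the neighbors.* Require every entry of every edge that touches a neighbor of $i$ to be tame. This is automatic if the edges have no noise. Put $H=(2q+3)A$. Two standard Gaussians with nonnegative correlation both exceed $H$ with probability at least $\Pr(g>H)^2$, by Slepian's inequality.

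If $\alpha\le\sqrt2$, choose neighbor labels $y_j$ and distinct labels $a,a'$ for $i$ that attain $\rho$. At each neighbor $j$, require $g,g'>H$ for the node entry $y_j$, and require the other node entries to be tame. The label $y_j$ then has a node advantage greater than $H-2A>2qA$. So $j$ is forced to $y_j$ under both vectors.

If $\alpha>\sqrt2$, then $g$ and $-g'$ are positively correlated. At each neighbor, require $g,-g'>H$ for label 1, require $-g,g'>H$ for label 2, and require the other node entries to be tame. The neighbor is then forced to 1 under $w^*$ and to 2 under $w$. In this case let $a,a'$ be any distinct labels.

In both cases the requirements have probability at least $c$ and do not involve the node table of $i$. Condition on any outcome of the other tables that meets them. Under either vector, the score of a label at $i$ is now its node noise plus a fixed offset of size at most $C=(q+1)A$.

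*Step 2: reduce to two labels.* Let $X$ and $X'$ be the score of $a$ minus the score of $a'$, under $w^*$ and $w$ respectively. Consider the event that $g_i(a)+g_i(a')\ge0$ and that $g_i(a'')<-2C$ for all other labels $a''$. It has probability at least $c$. It is independent of $(X,X')$, which depends only on $z_i(a)-z_i(a')$.

On this event the best label under $w^*$ is $a$ or $a'$. If also $XX'<0$, that label is not best under $w$. Ties have probability zero, so it remains to prove $\Pr(XX'<0)\ge c(\alpha+\rho)$.

*Step 3: opposite signs.* The Gaussians $X_\pm=(X\pm X')/2$ are independent. Their variances are $2-\alpha^2/2$ and $\alpha^2/2$, and their means have size at most $2C$. We have $XX'<0$ exactly when $|X_+|<|X_-|$.

If $\alpha>\sqrt2$, then $X_-$ has variance at least 1, so this event has probability at least $c$. That suffices, because $\alpha+\rho\le2+6(q+1)R\Lambda$.

If $\alpha\le\sqrt2$, put $s=|\mathbb EX_-|+\alpha/2\le2C+1$. Then $\Pr(|X_-|\ge s)\ge0.15$. Also $\Pr(|X_+|<s)\ge cs$, since $X_+$ has variance in $[1,2]$. Tameness of the edges at $i$ gives $|\mathbb EX_-|\ge\rho/2-q\alpha$. Hence

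$$s\ge\max\{\alpha/2,\ \rho/2-q\alpha\}\ge\frac{\alpha+\rho}{4q+4}.\qquad∎$$

Summing over the free nodes and using (3), we obtain

$$\sum_i\mathbb ED_i(w)\ge c\kappa N\|w-w^*\|\qquad\text{for all }w\in\mathcal W. \tag{8}$$

### A.2 All weight vectors

Let $\xi_i=1$ if node $i$ is marked and $\xi_i=-1$ otherwise. Put $\beta=1-2\eta=-\mathbb E\xi_i$.

**Lemma A.2** *Let $\chi=(q+1)^3$ and $G=(4N(q+1)k^{q+2}+1)^n$. With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*

$$\sum_i\Big(\xi_iD_i(w)+\frac\beta2\,\mathbb ED_i(w)\Big)\le T:=\frac{7\chi}{\beta}\ln\frac G\delta .$$

**Proof:** The function $D_i(\cdot)$ depends only on factors that touch $i$ or one of its neighbors. Greedy coloring splits the free nodes into $\chi$ classes, such that nodes in one class are at distance at least 4. Within a class, the pairs $(\xi_i,D_i(\cdot))$ are independent.

Fix a class, and let $U$ be the supremum over $w$ of the sum restricted to it. We use symmetrization with an offset, as in [12]. With $Y_i=(\xi_i+\beta/4)D_i$, the $i$th summand equals

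$$Y_i-\mathbb EY_i-\tfrac\beta4\,(D_i+\mathbb ED_i).$$

Introduce an independent copy $(Y_i',D_i')$ and independent uniform signs $\sigma_i$. By Jensen's inequality and symmetry,

$$\mathbb Ee^{\lambda U}\le\mathbb E\sup_w\ \exp\Big(\lambda\sum_i\big[\sigma_i(Y_i-Y_i')-\tfrac\beta4(D_i+D_i')\big]\Big).$$

Fix both samples. Whether $i$ is settled under $w$, and with which label, is determined by the signs of at most $(q+1)k^{q+2}$ linear forms in $w$. Any $J$ linear forms on $\mathbb R^n$ have at most $\sum_{j\le n}2^j\binom Jj\le(2J+1)^n$ sign patterns. The supremum is therefore over at most $G$ cases.

In each case $(Y_i-Y_i')^2\le\frac{25}8(D_i+D_i')$. Since $\cosh x\le e^{x^2/2}$, the expectation over the signs is at most 1 when $\lambda=\beta/7$. Thus $\mathbb Ee^{\lambda U}\le G$.

By convexity, the suprema $U_1,\dots,U_\chi$ of the classes satisfy $\mathbb E\exp(\frac\lambda\chi\sum_jU_j)\le G$. Markov's inequality finishes the proof. ∎

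**Proof of Theorem 4.1:** Work on the event of Lemma A.2, and choose $K$ so that $\epsilon\ge4T/(\beta c\kappa N)$.

(a) A label settled under $w^*$ is the true label. A contested node therefore contributes $-1$ to $\mathrm{lead}(w,w^*)$ if it is unmarked, and at most $1$ if it is marked. By (8),

$$\mathrm{lead}(w,w^*)\le\sum_i\xi_iD_i(w)\le T-\tfrac\beta2c\kappa N\|w-w^*\|. \tag{9}$$

So the objective in (6) is at most $T$ at $w^*$, and hence also at $\hat w$. This gives $\mathrm{lead}(\hat w,w^*)=-\mathrm{lead}(w^*,\hat w)\ge-T$. Now (9) yields $\|\hat w-w^*\|\le\epsilon$.

(b) First let $w\in\mathcal W$ be locally consistent. By (4), every label forced under $w$ agrees with $t$, and then so does every settled label. Hence all $D_i(w)$ vanish, and (9) gives $\|w-w^*\|\le\epsilon$.

Now let $w$ be any locally consistent vector. Each $w_s=(1-s)w^*+sw$, for $0\le s\le1$, is locally consistent, and so is nonzero. The path $w_s/\|\Pi w_s\|$ starts at $w^*$, is continuous while it is defined, and is unbounded if $\Pi w_s$ approaches zero. If (b) failed, the path would contain a point whose distance from $w^*$ lies strictly between $\epsilon$ and 1. Since $\Lambda\ge1$, that point would be a locally consistent member of $\mathcal W$, a contradiction. ∎

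## B Proofs of Theorems 5.1 and 5.2

Let $\theta$ denote the vector of all table entries $\theta_c(y_c)$. It has at most $k^2L$ coordinates. Write

$$\theta(y)=\sum_c\theta_c(y_c),\qquad \Phi(\theta)=\max_y\,[\,b(y)+\theta(y)\,].$$

The function $\Phi$ is convex and $\sqrt L$-Lipschitz.

**Lemma B.1** *Let $\theta,\theta'$ be integrable random tables, with maximizers $t,t'$. Suppose the node entries of $\theta$ are Gaussian with standard deviation $s$, independent of each other and of its edge entries. Put*

$$\Gamma=\mathbb E\big[\Phi(\theta)-2\Phi(\theta')+\Phi(2\theta'-\theta)\big].$$

*Then $\Pr(t_i\ne t_i')\le2k\sqrt{\Gamma/s}$ for every node $i$.*

**Proof:** Let $S(y)=b(y)+\theta(y)$. Evaluating at $t'$ gives $\Phi(2\theta'-\theta)\ge2\Phi(\theta')-S(t')$. So the nonnegative variable $S(t)-S(t')$ has expectation at most $\Gamma$.

Fix all entries of $\theta$ except the node table of $i$. The best score among labelings with $y_i=a$ is $\theta_i(a)$ plus a constant, which may be $-\infty$. The probability that two finite such scores lie within $\tau$ of each other is at most $k^2\tau/s$.

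If $t_i\ne t_i'$, then either this happens or $S(t)-S(t')>\tau$. Hence $\Pr(t_i\neq t_i')\le k^2\tau/s+\Gamma/\tau$. Optimize over $\tau$. ∎

**Proof of Theorem 5.1:** We may assume $\|w-w'\|\le1$. Let $\theta,\theta'$ be the tables under $w,w'$, with noise vectors $g,g'$. Put $\alpha=\|\Pi(w-w')\|$.

The vectors $g+g'$ and $g'-g$ are independent. Condition on $g'-g$. Then $a=\theta'-\theta$ is fixed, and $\theta$ has independent Gaussian entries with standard deviation $s=\sqrt{1-\alpha^2/4}\ge1/\sqrt2$.

Let $\psi(u)=\mathbb E\Phi(\theta+ua)$. Differentiating the Gaussian density twice gives

$$\psi''(u)=\frac{\|a\|^2}{s^2}\,\mathbb E\big[\Phi(\theta+ua)(\zeta^2-1)\big],$$

where $\zeta$ is the standardized component of $\theta$ along $a$. The variable $\zeta^2-1$ has mean 0 and variance 2. The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi(\theta+ua)\le s^2L$. By Cauchy–Schwarz,

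$$\Gamma=\psi(0)-2\psi(1)+\psi(2)\le\sup_u\psi''(u)\le\sqrt{2L}\,\|a\|^2/s .$$

Lemma B.1 now bounds the conditional probability that a given label changes by

$$2k(2L)^{1/4}\|a\|/s\le4kL^{1/4}\|a\|.$$

Finally, each entry of $a$ has second moment at most $(R^2+1)\|w-w'\|^2$. So $\mathbb E\|a\|\le k\sqrt L\,(R+1)\|w-w'\|$. ∎

**Proof of Theorem 5.2:** The function $\Psi(v)=\mathbb E\max_yv^\top f(y)$ is convex, and it is $(R+k^2)L$-Lipschitz in each coordinate. Since $\|\Pi v\|\ge1$, Lemma B.1 gives

$$\mathcal L(v,v')^2\le4k^2\big[\Psi(v)-2\Psi(v')+\Psi(2v'-v)\big].$$

Let $p$ be a subgradient of $\Psi$ at $v$. The function $Q(x)=\Psi(v+x)-\Psi(v)-p^\top x$ is convex and nonnegative. With $x=v'-v$, the bracket equals $Q(2x)-2Q(x)\le Q(2x)$.

If $\|x\|\le\epsilon$, then $2x$ lies in the convex hull of the points $\pm re_j$, where $r=2\sqrt n\,\epsilon$. Therefore

$$Q(2x)\le\sum_{j=1}^n\big[\Psi(v+re_j)-2\Psi(v)+\Psi(v-re_j)\big].$$

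The $j$th term is nonnegative. Its integral along any line in direction $e_j$ is $r^2$ times the total increase in slope along that line, so it is at most $2r^2(R+k^2)L$. The average of the sum over the cube is thus at most $8n^2\epsilon^2(R+k^2)L$. Apply Jensen's inequality. ∎

## C Proofs of Theorems 7.1 and 7.2

Throughout, the labels are $\pm1$, $n=2$, $\Pi=I$ and $M(y)=\sum_iy_i$.

### C.1 Two targets that look alike

**Lemma C.1** *There is $c_0=c_0(q,R)\in(0,1]$ with the following property. Suppose the training network has at most $N$ nodes, and $w,w'$ are unit vectors with $\|w-w'\|\le c_0/N$. Then every learner has expected error at least $\mathcal L(w,w')/4$ for one of these two targets.*

**Proof:** Use the same training features for both targets, and condition on $g'-g$ as in the proof of Theorem 5.1. Change the tables from $\theta$ to $\theta+a$ one factor at a time.

At the step for a given factor, fix all the other tables. The maximizer changes only if two assignments to this factor exchange order when ranked by the scores of their best completions. The difference of two entries of $\theta$ has density at most 1. So a given pair exchanges order with probability at most the absolute difference of its entries in $a$.

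There are at most six pairs per factor, and each entry of $a$ has expected size at most $(R+1)\|w-w'\|$. The two training labelings therefore differ with probability at most

$$12(R+1)(1+q/2)N\|w-w'\|,$$

which is at most $1/2$ for small $c_0$. When they agree, the learner outputs the same predictor for both targets. By the triangle inequality, its two errors then sum to at least $\mathcal L(w,w')$. ∎

### C.2 A network with amplification $l^{3/4}$

**Lemma C.2** *Take $l$ nodes, no edges, and $\bar f_i(y_i)=(y_i,0)$. Let $w=(0,1)$ and $w'=(\epsilon,\sqrt{1-\epsilon^2})$. There is an absolute constant $c>0$ such that, for all large $l$ and all $0<\epsilon\le l^{-3/4}$, some side potential gives $\mathcal L(w,w')\ge c\,l^{3/4}\epsilon$.*

**Proof:** Let $g,g'$ be the noise under $w,w'$. Put $x_i=(g_i(1)-g_i(-1))/2$, so the $x_i$ are independent $N(0,\frac12)$. Define

$$\phi(u)=\mathbb E\ln\big(2\cosh(u+x_1)\big),\qquad \nu(y)=\int_{\mathbb R}\exp\big(uM(y)-l\phi(u)-2\sqrt l\,u^2\big)\,du .$$

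We choose the side potential at random, as $b(y)=\ln\nu(y)-\ln\omega_y$, with independent unit exponentials $\omega_y$.

Let $t$ maximize $b(y)+g(y)$, so that $t=h_w$. Let $\tilde t$ maximize $b(y)+\epsilon M(y)+g(y)$. Given $x$, the Gumbel-max identity (see [18]) shows that $t$ and $\tilde t$ have the laws

$$\pi(y)\propto\nu(y)\,e^{\sum_ix_iy_i},\qquad \tilde\pi(y)\propto\pi(y)\,e^{\epsilon M(y)} .$$

*Step 1: $\pi$ is a mixture of product measures.* To sample from $\pi$, first draw $u$ with density $p(u)\propto e^{U(u)}$, where

$$U(u)=\sum_i\ln\big(2\cosh(u+x_i)\big)-l\phi(u)-2\sqrt l\,u^2 .$$

Then draw the $y_i$ independently, with means $\tanh(u+x_i)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [15], with probability at least $1-2e^{-2}>1/2$ the empirical distribution function of the $x_i$ is uniformly within $l^{-1/2}$ of the true one. Fix such an $x$ in Steps 1–3.

The functions $\tanh$ and $\operatorname{sech}^2$ have total variation 2. Integration by parts therefore gives

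$$|U'(0)|\le2\sqrt l,\qquad -6\sqrt l\le U''(u)\le-2\sqrt l\quad\text{for all }u .$$

So the mode $u_0$ of $p$ lies in $[-1,1]$. The lower bound on $U''$ gives $p(u_0)\le l^{1/4}$, and the upper bound then gives

$$p(u)\le l^{1/4}e^{-\sqrt l\,(u-u_0)^2},\qquad \Pr(|u|>2)\le e^{-\sqrt l}. \tag{10}$$

For large $l$, at least half of the $x_i$ also lie in $[-1,1]$.

*Step 2: the maximizer often changes.* The conditional mean of $M$ is $\mu(u)=\sum_i\tanh(u+x_i)$. On $[-2,2]$ it satisfies $\mu'\ge c_1l$, with $c_1=\frac12\operatorname{sech}^2 3$. The conditional variance of $M$ is at most $l$, so $|M-\mu(u)|>4\sqrt l$ has probability at most $1/16$. By (10), every interval $I$ of length $c_1l^{3/4}/4$ satisfies

$$\pi(M\in I)\le e^{-\sqrt l}+\frac1{16}+l^{1/4}\cdot\frac{c_1l^{3/4}/4+8\sqrt l}{c_1l}\le\frac12$$

for large $l$.

Now $\tilde\pi/\pi=e^{\epsilon(M-M_0)}$ for some constant $M_0$. With $\pi$-probability at least $1/2$, we have $|M-M_0|\ge c_1l^{3/4}/8$. In that case $|\tilde\pi/\pi-1|\ge c_1l^{3/4}\epsilon/16$. It follows that

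$$\Pr(t\ne\tilde t\mid x)\ge\|\pi-\tilde\pi\|_{\rm TV}\ge c_1l^{3/4}\epsilon/64 . \tag{11}$$

*Step 3: small changes are rare.* Given $|u|\le2$, at least $l/2$ labels take each value with probability at least $(1-\tanh3)/2$. By a Chernoff bound and (10), there is $c_2>0$ such that every Hamming ball of radius $c_2l$ has $\pi$-mass at most $2e^{-\sqrt l}$, for large $l$.

The labeling $t$ minimizes $\omega_y/\pi(y)$, and the minimum $\tau$ is a unit exponential. Given $t$ and $\tau$, for each $y\ne t$ the excess $\omega_y/\pi(y)-\tau$ is exponential with rate $\pi(y)$. The event $\tilde t=y$ requires this excess to be at most $\tau(e^{2\epsilon l}-1)$. Its conditional probability is thus at most $\pi(y)\tau(e^{2\epsilon l}-1)$. Summing over the ball around $t$, we get

$$\Pr\big(0<d(t,\tilde t)\le c_2l\ \big|\ x\big)\le2e^{-\sqrt l}\cdot2\epsilon l\,e^{2l^{1/4}}\le\epsilon$$

for large $l$.

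Combine this with (11) and average over $x$. This gives $\frac1l\mathbb E\,d(t,\tilde t)\ge c_3l^{3/4}\epsilon$ for an absolute constant $c_3>0$. Since $\omega$ is independent of the features, we can fix a value of $\omega$ for which this inequality still holds.

*Step 4: replace $g$ by $g'$.* The labelings $\tilde t$ and $h_{w'}$ are the maximizers for tables $\bar\theta+g$ and $\bar\theta+g'$ with the same mean $\bar\theta$. Put $\alpha=\|w-w'\|\le2\epsilon$. The entries of $2g'-g$ are independent, with variance $1+2\alpha^2$. In Lemma B.1 we therefore have

$$\Gamma=\mathbb E\Phi\big(\bar\theta+\sqrt{1+2\alpha^2}\,g\big)-\mathbb E\Phi(\bar\theta+g)\le\alpha^2\,\mathbb E\|g\|_1\le2l\alpha^2 .$$

So $\frac1l\mathbb E\,d(\tilde t,h_{w'})\le12\sqrt l\,\epsilon$. By the triangle inequality, $\mathcal L(w,w')\ge(c_3l^{3/4}-12\sqrt l)\,\epsilon$, which proves the lemma. ∎

**Proof of Theorem 7.1:** Apply Lemma C.2 on $\lfloor l/2\rfloor$ nodes, with $\epsilon=\min\{l^{-3/4},\,c_0/(2N)\}$. Add $\lceil l/2\rceil$ isolated nodes outside $B$. The resulting network has $\mathcal L(w,w')\ge c\,l^{3/4}\epsilon$, and $\|w-w'\|\le c_0/N$. Apply Lemma C.1. ∎

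### C.3 A pairwise network

**Proof of Theorem 7.2:** For some constant $q$ and all large $l$, there is a $q$-regular graph on $l$ nodes in which every set of $s\le l/2$ nodes has at least $s$ outgoing edges [5]. On this graph, put $R=200(q+2)$ and

$$\bar f_i(y_i)=(y_i,0),\qquad \bar f_{ij}(y_i,y_j)=\big(0,\ R\,\mathbf 1[y_i=y_j]\big).$$

Let $w_\varphi=(\sin\varphi,\cos\varphi)$. Define $\varphi_0=\Theta(l^{-1/2})$ by $\sin\varphi_0=7\sqrt L/l$. Fix $\varphi$ with $|\varphi|\le\varphi_0$, and let $Y_\pm=\{y:\pm M(y)\ge0.8\,l\}$.

A labeling outside $Y_+\cup Y_-$ cuts at least $l/10$ edges. For large $l$, it loses at least $Rl/20$ in mean edge score against a constant labeling. With probability $1-o(1)$, the noise satisfies $\|g\|_1\le4L$. Since $Rl/20>8L+2l$, the maximizer then lies in $Y_+\cup Y_-$.

Let $\Phi_\pm$ be the best score on $Y_\pm$ with the term $M(y)\sin\varphi$ removed. By symmetry these two variables have the same law. Each has variance at most $L$, by the Poincaré inequality. Hence $|\Phi_+-\Phi_-|\le10\sqrt L$ with probability at least $0.96$.

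At $\varphi=\pm\varphi_0$, the removed term favors $Y_\pm$ by at least $1.6\,l\sin\varphi_0>10\sqrt L$. So for large $l$, the maximizer lies in $Y_\pm$ with probability at least $0.95$. Members of $Y_+$ and $Y_-$ differ in at least $0.8\,l$ labels. Therefore $\mathcal L(w_{-\varphi_0},w_{\varphi_0})\ge1/2$.

Cut $[-\varphi_0,\varphi_0]$ into $J=\lceil2\varphi_0N/c_0\rceil$ equal intervals. By the triangle inequality, the endpoints of one of them give unit vectors $w,w'$ with $\|w-w'\|\le c_0/N$ and

$$\mathcal L(w,w')\ge\frac1{2J}\ge c\min\{1,\ l^{1/2}/N\}.$$

Apply Lemma C.1. ∎
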